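\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}{Construction}

\newcommand{\R}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}
\title{Correcting $t$ Substitutions in Binary Nanopore Reads with Fewer than $t\log n$ Redundant Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a model of nanopore sequencing in which a binary word of length $n$ is observed through the Hamming weights of its windows of length $\ell$, and up to $t$ of these readings are substituted. Both $t\geq2$ and $\ell\geq2$ are fixed. Banerjee \emph{et al.} stated that correcting such errors takes $t\log n-O(1)$ redundant bits. We prove this bound for linear codes, and show that for unrestricted codes it fails for every such $t$ and $\ell$: there exist codes of redundancy $(t-1+o(1))\log n$ for even $t$, and $(t-\frac32+o(1))\log n$ for odd $t$. We replace it by the lower bound $\floor{t/2}\log n+(t\bmod 2)\log\log n+c-o(1)$, with an explicit constant $c$. Under list decoding with list size $L$ this bound decreases by $\log L$, and it is then attained up to $o(1)$ bits whenever $L=\omega(\log n)$ and $L=o(n)$. The bound $t\log n-O(1)$ also fails for every fixed weighted window with at least two nonzero weights. For unique decoding of unrestricted codes with $t\geq3$, our upper and lower bounds do not meet.
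\end{abstract}

\section{Introduction}

Data stored in DNA has to be retrieved by sequencing, and nanopore sequencers are attractive for this task because they are small and can read long strands. Such a device measures an electric current while the strand moves through a pore. Several nucleotides affect the current at once, so that consecutive measurements interfere, and every measurement is also noisy.

Information-theoretic models of this process were developed in \cite{mao,hulett,mcbain}, and codes for channels that output entire $\ell$-mers were recently studied in \cite{xie,ye}. We work with the model of \cite{single,sunge,multi}. It reports the Hamming weight of each window of $\ell$ consecutive input bits, and the resulting \emph{read vector} is then corrupted by substitutions. For one substitution and $\ell\geq3$, \cite{single} showed that the optimal redundancy is $\log\log n+O(1)$, and \cite{sunge} determined the additive constant. For $t,\ell\geq2$, \cite{multi} obtained redundancy $t\log n+O(1)$ from classical binary codes, and its main result \cite[Theorem~17]{multi} asserts that no code does better than $t\log n-O(1)$.

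That assertion cannot hold as stated, because \cite{sunge} achieves $\log n+4\log\log n+O(1)$ when $t=\ell=2$. We locate the gap in its proof in Remark~\ref{rem:gap}. This leads to the following problem.

\begin{question}
Which codes need $t\log n-O(1)$ redundant bits to correct $t$ substitutions in a read vector? How much can other codes save, and what lower bound holds for all of them?
\end{question}

We prove four results, each for binary inputs and all fixed $t,\ell\geq2$.
\begin{enumerate}
\item The bound $t\log n-O(1)$ holds for linear codes and their cosets, even under list decoding with a constant list size (Theorem~\ref{th:linear}). The construction of \cite{multi} is therefore optimal among linear codes, up to an additive constant.
\item Every code needs $\floor{t/2}\log n+(t\bmod2)\log\log n+c-o(1)$ bits, where $c$ is explicit. With list size $L$ the bound is smaller by $\log L$, and it is exact up to $o(1)$ when $L=\omega(\log n)$ and $L=o(n)$ (Theorem~\ref{th:list}).
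\item There exist uniquely decodable codes of redundancy $(t-1+o(1))\log n$ for even $t$, and $(t-\frac32+o(1))\log n$ for odd $t$ (Theorem~\ref{th:unique}). So \cite[Theorem~17]{multi} fails throughout its range.
\item The bound also fails for every weighted window with at least two nonzero weights (Theorem~\ref{th:weights}). This answers the closing question of \cite{multi}.
\end{enumerate}
The upper bounds in the last three results are existence statements, and we do not give efficient encoders. We also do not determine the optimal coefficient of $\log n$ for unique decoding of unrestricted codes when $t\geq3$.

Our lower bounds start from the cliques of \cite{chrisnata,single,sunge,multi}. The list-decodable codes come from random coding with expurgation, a standard method (see, e.g., \cite{elias}); the work lies in a sharp estimate of ball sizes. Saving one $\log n$ through an additive check goes back to Varshamov \cite{varshamov}, and was recently done for deletions in \cite{engad}. The further saving for odd $t$ uses the checks behind the symmetric rank-metric codes of \cite{schmidt}. One of them is a norm, a device that \cite{yd} used for nonbinary codes in the Hamming metric.

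\section{Preliminaries}\label{sec:prelim}

Let $\Sigma_q=\{0,\ldots,q-1\}$, $[a,b]=\{a,\ldots,b\}$ and $[b]=[1,b]$. Logarithms are binary. Throughout, $t,\ell\geq2$ are fixed, $n$ is large, and implied constants may depend on $t$ and $\ell$. We write $\tO(f)$ for a quantity that is at most $f\cdot(\log n)^{O(1)}$, and $d_H$ for the Hamming distance. A \emph{word} is an element of $\Sigma_2^n$.

We identify a real vector $x$ of length $n$ with the polynomial $\sum_ix_iX^i$. Its $\ell$-\emph{read vector}, of length $n+\ell-1$, is
\[
\R(x)=(1+X+\cdots+X^{\ell-1})\,x .
\]
For a word, this is the vector of window weights used in \cite{multi}. The map $\R$ is linear and injective.

\begin{definition}
The \emph{ball} around $y\in\mathbb{R}^{n+\ell-1}$ is the set of words $x$ with $d_H(\R(x),y)\leq t$. A set $\cC$ of words is a \emph{$(t,L)$-code} if no ball contains more than $L$ of its words. Its redundancy is $n-\log|\cC|$, and $r_L(n)$ denotes the least redundancy of a $(t,L)$-code.
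\end{definition}

It suffices to consider $y\in\Sigma_{\ell+1}^{n+\ell-1}$, since replacing any other entry by $0$ can only enlarge the ball. The $(t,1)$-codes are those whose read vectors have pairwise distance greater than $2t$. They are the \emph{$t$-substitution $\ell$-read codes} of \cite{multi}.

\begin{definition}
A \emph{cluster} is a nonzero $z\in\{0,\pm1\}^n$ in whose support consecutive elements differ by less than $\ell$. If the support begins at $a$ and ends at $b$, the \emph{span} of $z$ is $[a,b+\ell-1]$. Its \emph{cost} is the number of nonzero entries of $\R(z)$. It is \emph{admissible} for a word $x$ if $x+z$ is a word.

Let $\Lambda=\ceil{2\ell\log n}$. A cluster is \emph{short} if its cost is at most $2t$ and its span has at most $\Lambda$ elements. A word is \emph{regular} if all of its admissible clusters of cost at most $2t$ are short.
\end{definition}

\begin{lemma}\label{lem:clusters}
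The following statements hold.
\begin{enumerate}
\item Every cluster has cost at least $2$. For words $x\neq x'$, the difference $x'-x$ is uniquely a sum of clusters with disjoint spans. They are admissible for $x$, and their costs add up to $d_H(\R(x),\R(x'))$.
\item Only $\tO(1)$ short clusters begin at any given position. A uniformly random word has $O(n)$ admissible clusters of cost at most $2t$ on average, and it is regular with probability $1-o(1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For a cluster $z$, the vector $\R(z)$ vanishes outside the span and is nonzero at both of its ends. Cutting the support of $x'-x$ wherever consecutive elements differ by at least $\ell$ now gives the first part.

Fix a span with $\lambda$ elements. Each entry of $\R(z)$ has at most $3^\ell$ possible values, and $\R(z)$ determines $z$. So at most $(3^\ell\lambda)^{2t}$ clusters of cost at most $2t$ have this span. Each has at least $\lambda/\ell$ nonzero entries, and admissibility prescribes the bit of $x$ at every one of them. The expected number of admissible clusters of cost at most $2t$ and span size $\lambda$ is thus at most $n(3^\ell\lambda)^{2t}2^{-\lambda/\ell}$. The sum over all $\lambda$ is $O(n)$, and the sum over $\lambda>\Lambda$ is $o(1)$.
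\end{IEEEproof}

We next describe the cheapest clusters. Put
\[
(\nu,\sigma,u_a,\eta_a)=
\begin{cases}
(1,\;1,\;(-X)^a,\;(-X)^a), & \ell=2,\\
(2,\;\ell,\;X^a-X^{a+1},\;X^a), & \ell\geq3.
\end{cases}
\]
In both cases $\R(u_a)=\eta_a-\eta_{a+\sigma}$. A \emph{move of length $k\geq1$} is a vector $\pm\sum_{i=0}^{k-1}u_{a+i\sigma}$ supported in $[n]$. It has $\nu k$ nonzero entries, and its read vector is $\pm(\eta_a-\eta_{a+k\sigma})$. The next fact is the binary case of \cite[Theorem~2]{single} and \cite[Theorem~1]{sunge}; we include a short proof.

\begin{lemma}\label{lem:moves}
The clusters of cost $2$ are exactly the moves.
\end{lemma}
\begin{IEEEproof}
Moves are clusters of cost $2$. Conversely, a cluster $z$ of cost $2$ has $\R(z)=\alpha X^a+\beta X^b$ with $a<b$, where $\alpha,\beta\in\{\pm1\}$ are the first and last nonzero entries of $z$. If $\ell=2$, evaluating at $-1$ gives $\R(z)=\pm(\eta_a-\eta_b)$. If $\ell\geq3$, evaluating at $1$ shows that $\ell$ divides $\alpha+\beta$, so $\beta=-\alpha$. Evaluating at a primitive $\ell$-th root of unity then shows that $\ell$ divides $b-a$. In either case $z$ is a move, as $\R$ is injective.
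\end{IEEEproof}

\begin{definition}
An \emph{$h$-segment} is an interval $[a,a+\sigma h-1]\subseteq[n]$. If $u_a,u_{a+\sigma},\ldots,u_{a+(h-1)\sigma}$ are all admissible for $x$, then the words $x^{(j)}=x+\sum_{i=0}^{j-1}u_{a+i\sigma}$, $j\in[0,h]$, form a \emph{chain} on this segment. Its \emph{center} is $\R(x)+\eta_a$.
\end{definition}

Each read vector of a chain is at distance $1$ from the center, because
\begin{equation}\label{eq:chain}
\R(x^{(j)})=\R(x)+\eta_a-\eta_{a+j\sigma}.
\end{equation}
A word lies in a chain on a given $h$-segment exactly when $\nu h$ specified bits of the segment form one of $h+1$ patterns. Its chain is obtained by running through these patterns and keeping all other bits. In particular, distinct chains on one segment are disjoint.

\begin{example}
For $\ell=3$, the words $010011$, $100011$ and $100101$ form a chain. Their read vectors are $01111221$, $11101221$ and $11111211$, and the center is $11111221$.
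\end{example}

Besides Chernoff bounds, we use two probabilistic tools. The \emph{bounded differences inequality} \cite{mcdiarmid} states that if a function $f$ of $n$ independent bits changes by at most $b$ when one bit changes, then $\Pr[f\leq\mathbb{E}f-u]\leq\exp(-2u^2/(nb^2))$ for $u>0$. The \emph{local lemma} \cite[Lemma~5.1.1]{alon} is used in the following form. Consider finitely many bad events, each determined by some of a family of independent variables. If, for each bad event, the probabilities of the bad events sharing a variable with it (itself included) sum to at most $1/4$, then with positive probability none occurs. This form follows by giving each event twice its probability as its weight.

\section{Redundancy of Linear Codes}\label{sec:linear}

We first explain why the bound of \cite{multi} needs a new proof and an additional hypothesis.

\begin{remark}\label{rem:gap}
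In the notation of \cite{multi}, the clique cover counted in its Lemma~14 has leading term
\[
2^{n-(2p-1)t}\sum_{r=0}^{m-t}\binom{r+t-1}{t-1}\lambda^r,\qquad \lambda=1-\frac{2p}{2^{2p}},
\]
where $p=\Theta(\log n)$. Its Lemma~16 bounds the sum by a constant for fixed $\lambda$. Here, however, $\lambda\to1$, and the sum is asymptotic to $(1-\lambda)^{-t}$. The cover therefore has about $2^n/p^t$ cliques, and it yields only $t\log\log n-O(1)$.
\end{remark}

Cliques of size $\Omega(n^t)$ do exist, as the next lemma shows. They consist of highly atypical words, which a general code can avoid at almost no cost. A linear code cannot avoid them so cheaply.

\begin{lemma}\label{lem:big}
For every interval $W\subseteq[n]$ there is a set $\cK\subseteq\Sigma_2^W$ with $|\cK|\geq(|W|/(t\sigma))^t$ such that, however the bits outside $W$ are fixed, the $|\cK|$ resulting words lie in one ball.
\end{lemma}
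\begin{IEEEproof}
Let $h=\floor{|W|/(t\sigma)}$. If $h=0$, any singleton will do. Otherwise, take $t$ disjoint $h$-segments in $W$, starting at $a_1,\ldots,a_t$. Let each run independently through its $h+1$ chain patterns, and set the remaining bits of $W$ to $0$. This gives $(h+1)^t$ patterns. Fix the outside bits, and let $x$ be the word in which every segment has its initial pattern. By~\eqref{eq:chain}, all the read vectors are within distance $t$ of $\R(x)+\eta_{a_1}+\cdots+\eta_{a_t}$.
\end{IEEEproof}

\begin{theorem}\label{th:linear}
Fix $t,\ell\geq2$. If a coset of a binary linear code is a $(t,L)$-code, then its redundancy is at least
\[
t\log n-\log L-O(1).
\]
For constant $L$, including $L=1$, this is tight up to an additive constant.
\end{theorem}
\begin{IEEEproof}
Write the code as $\{x:Hx=b\}$, where $H\in\F_2^{r\times n}$ has rank $r$. Call an interval \emph{free} if no nonzero vector of the row space of $H$ is supported in it. Let $n_0=2^{\floor{\log n}}$, and at level $j\in[0,\log n_0]$ divide $[n_0]$ into $2^j$ equal intervals. If no interval at any level is free, the last level gives $r\geq n_0$, and we are done. Otherwise, let $W$ be a free interval at the least possible level $j$, and let $r_W$ be the rank of the columns of $H$ in $W$.

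We claim that
\begin{equation}\label{eq:rank}
r\geq r_W+2^{j-1}-1 .
\end{equation}
This is clear for $j=0$. For $j\geq1$, level $j-1$ has $2^{j-1}-1$ intervals disjoint from $W$, and each supports a nonzero vector of the row space. These vectors are independent and vanish on $W$, which proves~\eqref{eq:rank}.

Take $\cK$ from Lemma~\ref{lem:big}. At least $2^{-r_W}|\cK|$ of its patterns make the same contribution to $Hx$. Since $W$ is free, the columns outside $W$ have rank $r$. A single choice of the outside bits therefore completes all of these patterns to codewords, and so $2^{-r_W}|\cK|\leq L$. Together with~\eqref{eq:rank}, this gives
\[
r\geq t\log\frac{n_0}{t\sigma}-\log L+(2^{j-1}-tj-1).
\]
The last term is bounded below by a constant that depends only on $t$.

For tightness, use the construction of \cite{multi}: require the first $n$ entries of $\R(x)\bmod2$ to form a word of a shortened $t$-error-correcting BCH code. These entries are an invertible $\F_2$-linear function of $x$. The result is a linear $(t,1)$-code of redundancy at most $t\ceil{\log(n+1)}$.
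\end{IEEEproof}

The same bound holds for any code, linear or not, that appends $r$ check bits to an arbitrary message of $n-r$ bits. Indeed, Lemma~\ref{lem:big} with $W=[n-r]$ gives $2^rL\geq((n-r)/(t\sigma))^t$.

\section{Redundancy of Arbitrary Codes}\label{sec:list}

The bounds of this section are expressed through
\[
s=\floor{t/2},\qquad \kappa=\frac{2}{2^\nu-1},\qquad
V=\frac{(\kappa n)^s}{s!}\Big(\frac{\log n}{\nu}\Big)^{t-2s}.
\]
Thus $\kappa=2$ for $\ell=2$, and $\kappa=2/3$ for $\ell\geq3$. We will show that $V$ is the effective size of a ball. Each pair of substitutions pays for one of about $\kappa n$ moves, and a remaining substitution selects a word of a chain of about $(\log n)/\nu$ words.

Fix $0<\epsilon<1/10$. Constants in $O(\epsilon)$ do not depend on $\epsilon$, while other constants in this section may. The \emph{prefix} of a word consists of its first $\floor{\epsilon n}$ positions.

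\begin{lemma}\label{lem:count}
There is a constant $K$ such that all but a fraction $e^{-\Omega(n)}$ of the words have at least $(\kappa-4\epsilon)n$ admissible moves of length at most $K$ supported outside the prefix. All but a fraction $o(1)$ of the words have at most $(\kappa+\epsilon)n$ admissible moves in total.
\end{lemma}
\begin{IEEEproof}
Away from the right end, two moves of length $k$ begin at each position, and each is admissible with probability $2^{-\nu k}$. Note that $2\sum_{k\geq1}2^{-\nu k}=\kappa\leq2$. For large $K$, the first count thus has mean at least $(\kappa-3\epsilon)n$. One bit affects a bounded number of the moves counted, so the bounded differences inequality gives the first claim.

Let $\mu$ be the total number of admissible moves divided by $n$. The first claim holds for every $\epsilon$, so $\mathbb{E}\max\{\kappa-\mu,0\}\to0$. Since $\mathbb{E}\mu\leq\kappa$, also $\mathbb{E}\max\{\mu-\kappa,0\}\to0$. Markov's inequality gives the second claim.
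\end{IEEEproof}

\begin{lemma}\label{lem:packing}
Every $(t,L)$-code has at most $(1+O(\epsilon))L2^n/V$ words.
\end{lemma}
\begin{IEEEproof}
We form disjoint \emph{cells} of words, each with a center within distance $t-2s$ of all its read vectors. Let $h=\floor{(1-\epsilon)(\log n)/\nu}$. For even $t$, the cells are the singletons $\{x\}$, with center $\R(x)$.

For odd $t$, place $\floor{\epsilon n/(\sigma h)}$ disjoint $h$-segments in the prefix. The cell of a word is its chain on the first segment on which it lies in a chain. All words of that chain are assigned the same cell, as they agree outside the segment. A random word lies in a chain on each segment independently, with probability $(h+1)2^{-\nu h}\geq n^{\epsilon-1}$. So only a fraction $\exp(-\Omega(n^\epsilon/\log n))$ of the words has no cell.

In both cases there are at most $2^n/h^{t-2s}$ cells. Whether a word has a cell depends only on its prefix, and the words of a cell agree outside the prefix.

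Discard the codewords that have no cell or violate the first claim of Lemma~\ref{lem:count}. There are $o(2^n/V)$ of them. Let $x$ be a remaining codeword. The span of each of its moves from Lemma~\ref{lem:count} meets boundedly many of the others. Hence we can choose $s$ of them with disjoint spans in at least $(1-O(\epsilon))(\kappa n)^s/s!$ ways. By Lemma~\ref{lem:clusters}, adding them to $x$ produces distinct words $x'$ with $d_H(\R(x),\R(x'))=2s$.

These words share the prefix of $x$, so they have cells, and their cells are distinct. The ball around the center of each such cell contains $x$. Every ball contains at most $L$ codewords, so the number $A$ of remaining codewords satisfies
\[
A\,(1-O(\epsilon))\frac{(\kappa n)^s}{s!}\leq\frac{L2^n}{h^{t-2s}} .
\]
The lemma follows.
\end{IEEEproof}

The matching estimate has to hold for every ball, once a small fraction of the words is removed.

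\begin{lemma}\label{lem:ball}
There is a set $\cT$ of $(1-o(1))2^n$ words such that every ball contains at most $(1+O(\epsilon))V$ words of $\cT$.
\end{lemma}
\begin{IEEEproof}
Put $k_0=\ceil{(1+\epsilon)(\log n)/\nu}$. Let $\cT$ consist of the regular words $x$ with the following properties:
\begin{enumerate}
\item[(a)] at most $(\kappa+\epsilon)n$ moves are admissible for $x$;
\item[(b)] at most $n\sqrt{\log n}$ clusters of cost $3$ are admissible for $x$;
\item[(c)] no word $x'$ with $d_H(\R(x),\R(x'))\leq2t$ has an admissible move of length at least $k_0$.
\end{enumerate}
Almost all words are regular and satisfy (a) and (b), by Lemmas~\ref{lem:clusters} and~\ref{lem:count} and Markov's inequality.

If (c) fails, truncation gives a move $z$ of length exactly $k_0$ that is admissible for $x'$. There are $\nu k_0-2$ indices $i$ with $z_i=z_{i-\ell}\neq0$, and $x'_i=x'_{i-\ell}$ at each of them. Since $x_i-x_{i-\ell}=\R(x)_i-\R(x)_{i-1}$, we get $x_i=x_{i-\ell}$ at all but at most $4t$ of these indices. For random $x$, these equalities are independent and have probability $1/2$. A union bound over $z$ and the exceptional indices shows that (c) fails with probability $\tO(n2^{-\nu k_0})=o(1)$.

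Now fix $y$ and a word $x\in\cT$ in its ball, and let $E$ be the set of at most $t$ positions where $\R(x)$ and $y$ differ. For any $x'$ in the ball, $x'-x$ consists of at most $t$ clusters, all of them short. Call such a cluster \emph{near} if its span meets $E$, and \emph{far} otherwise. Let $x^*$ be $x$ plus the near clusters. There are $\tO(1)$ possibilities for $x^*$. On the spans of the far clusters $\R(x^*)$ agrees with $y$, so
\begin{equation}\label{eq:budget}
d_H(\R(x^*),y)+(\text{total cost of the far clusters})=d_H(\R(x'),y)\leq t .
\end{equation}
There are thus at most $s$ far clusters, and we distinguish three cases.

If there are fewer than $s$, the number of choices for $x'$ is $\tO(n^{s-1})=o(V)$.

If there are $s$ and not all are moves, then $t$ is odd, exactly one has cost $3$, and $\R(x^*)=y$. This determines $x^*$. By (a) and (b), there are $O(n^s\sqrt{\log n})=o(V)$ choices.

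Otherwise the far clusters are $s$ moves, which can be chosen in at most $((\kappa+\epsilon)n)^s/s!$ ways, and $d_H(\R(x^*),y)\leq t-2s$. For even $t$ this determines $x^*$. For odd $t$, it remains to show that at most $k_0$ words have a read vector within distance $1$ of $y$. Suppose there are at least two. By Lemmas~\ref{lem:clusters} and~\ref{lem:moves}, any two differ by a single move. Hence each read vector differs from $y$ in exactly one position, and any two of these positions are $k\sigma$ apart, where $k\geq1$ is the length of the move. These read vectors are within distance $t+1\leq2t$ of $\R(x)$, so (c) gives $k<k_0$. There are therefore at most $k_0$ such positions.
\end{IEEEproof}

\begin{theorem}\label{th:list}
Fix $t,\ell\geq2$, and let $c=\log\big(\kappa^s/(s!\,\nu^{t-2s})\big)$, so that
\[
\log V=\floor{t/2}\log n+(t\bmod2)\log\log n+c .
\]
\begin{enumerate}
\item For every $L\geq1$, we have $r_L(n)\geq\log V-\log L-o(1)$. In particular, every $t$-substitution $\ell$-read code has redundancy at least $\log V-o(1)$.
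\item If $L=\omega(\log n)$ and $L\leq V$, then $r_L(n)=\log V-\log L+o(1)$.
\item For every $L\geq1$, we have $r_L(n)\leq\log V+\frac tL\log n+O(1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first part follows from Lemma~\ref{lem:packing}, as $\epsilon$ is arbitrary.

Let $V'=(1+O(\epsilon))V$ be the bound of Lemma~\ref{lem:ball}, taken to be at least $V$. Select each word of $\cT$ independently with probability $\rho$. Then delete every selected word that shares a ball with at least $L$ other selected words. What remains is a $(t,L)$-code. A given word lies in the balls of only $O(n^t)$ vectors over $\Sigma_{\ell+1}$.

For the second part, take $\rho=(1-\epsilon)L/V'$. By the Chernoff bound, a given ball contains at least $L$ other selected words with probability at most $((1-\epsilon)e^\epsilon)^L\leq e^{-\epsilon^2L/2}=o(n^{-t})$. The expected size of the code is thus $(1-o(1))\rho2^n$. Now let $\epsilon\to0$.

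For the third part, fix $\epsilon$ and take $\rho=\delta n^{-t/L}/V'$ with a constant $0<\delta<1$. The same probability is at most $(\rho V')^L\leq\delta n^{-t}$. For small $\delta$, a selected word survives with probability at least $1/2$, and the expected size is $\Omega(\rho2^n)$.
\end{IEEEproof}

\section{Correcting Multiple Substitutions}\label{sec:unique}

We return to unique decoding. Fix an integer $\tau\geq2$, and let $\cZ$ be the set of nonzero sums of at most $\tau$ short clusters with disjoint spans. Our aim is an additive map to a small group that vanishes nowhere on $\cZ$. We will use $\tau=t$ here, and other values in Section~\ref{sec:weights}.

For odd $\tau$, the main ingredient is a check with $N^{\tau/2}$ values that $\tau$ random inputs pass with probability only about $N^{-(\tau+1)/2}$. Its analysis is the Moore-matrix argument of rank-metric coding \cite{gabidulin,schmidt}, followed by the bound on the dimension of a totally isotropic subspace.

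\begin{lemma}\label{lem:quad}
Let $\tau$ be odd, $p$ a prime, $m>\tau$ an even integer and $N=p^m$. For $v\in\F_N$, put
\[
Q(v)=\big(v^{1+p^h}\big)_{h\in[m/2,\,(m+\tau-1)/2]}\in U,\qquad U=\F_{\sqrt N}\times\F_N^{(\tau-1)/2}.
\]
Let $1\leq g\leq\tau$ and $k_1,\ldots,k_g\in\F_p\setminus\{0\}$. If $v_1,\ldots,v_g$ are independent and uniform in $\F_N$, then
\[
\Pr\Big[\sum_{i=1}^gk_iQ(v_i)=0\Big]\leq p^{\tau^2}N^{-\ceil{g/2}} .
\]
\end{lemma}
\begin{IEEEproof}
The first entry of $Q(v)$ is the norm of $v$ to $\F_{\sqrt N}$, so indeed $Q(v)\in U$. Suppose that the sum vanishes. Raising $\sum_ik_iv_i^{1+p^h}=0$ to the power $p^{m-h}$ gives the same equation with $m-h$ in place of $h$. The equation therefore holds for $\tau$ consecutive values of $h$.

Let $b_1,\ldots,b_e$ be a basis of the $\F_p$-span of the $v_i$. Write $v_i=\sum_aA_{ia}b_a$, where $A\in\F_p^{g\times e}$ has rank $e$. Put $D=\operatorname{diag}(k_1,\ldots,k_g)$ and $S=A^{\mathsf T}DA$. The equations become
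\[
\sum_{a'=1}^e\Big(\sum_{a=1}^eS_{aa'}b_a\Big)b_{a'}^{p^h}=0 .
\]
Since the $b_{a'}$ are independent over $\F_p$, the Moore matrix $(b_{a'}^{p^h})$ on any $e$ consecutive values of $h$ is nonsingular \cite[Lemma~3.51]{lidl}. As $e\leq\tau$, every inner sum vanishes, and hence $S=0$. The $e$-dimensional column space of $DA$ thus lies in the $(g-e)$-dimensional kernel of $A^{\mathsf T}$. So $e\leq f$, where $f=\floor{g/2}$. At most $N^fp^{fg}$ of the $N^g$ tuples span a space of dimension at most $f$, which proves the bound.
\end{IEEEproof}

We would like to divide the positions into blocks, with one variable $v$ for each block. However, a cluster that crosses a block boundary would then count twice in Lemma~\ref{lem:quad}. We therefore use many small checks on staggered partitions, so that each cluster spoils at most one check.

\begin{lemma}\label{lem:hash}
There are a finite abelian group $G$ and a homomorphism $\Phi:\mathbb{Z}^n\to G$ such that $\Phi(z)\neq0$ for all $z\in\cZ$, and
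\[
\log|G|\leq
\begin{cases}
(\tau-1)\log n+O(\log\log n), & \tau\text{ even},\\
(\tau-\frac32)\log n+O(\sqrt{\log n\log\log n}), & \tau\text{ odd}.
\end{cases}
\]
\end{lemma}
\begin{IEEEproof}
Put $\Delta=\sqrt{\log n\log\log n}$, $J=\ceil{\sqrt{\log n/\log\log n}}$ and $B=J\Lambda$. Cut the support of $z\in\cZ$ wherever consecutive elements differ by at least $B$, and let $g(z)$ be the number of pieces. No cluster is cut, so $g(z)\leq\tau$. Call $z,z'\in\cZ$ \emph{neighbors} if their supports are at distance less than $B$; this includes $z'=z$.

A piece has diameter at most $\tau(\Lambda+B)$. By Lemma~\ref{lem:clusters}, there are $\tO(1)$ possibilities for its entries once its first position is given. In a neighbor of $z$, one piece has only $\tO(1)$ possible first positions. Hence
\begin{equation}\label{eq:neighbors}
\text{each $z\in\cZ$ has $\tO(n^{g-1})$ neighbors $z'$ with $g(z')=g$.}
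\end{equation}

Let $\xi_1,\ldots,\xi_n$ be independent and uniform in $\mathbb{Z}_M$, and put $\Phi_0(z)=\sum_iz_i\xi_i$. Each $z\in\cZ$ has an entry $\pm1$, so $\Pr[\Phi_0(z)=0]=1/M$. For even $\tau$ we take $\Phi=\Phi_0$. By~\eqref{eq:neighbors}, the local lemma applies for a suitable $M=\tO(n^{\tau-1})$. From now on, let $\tau$ be odd.

\emph{Partitions.} For $j\in[J]$, the $j$-th partition divides the integers into blocks of length $B$, by separating $i$ from $i+1$ whenever $i\equiv j\Lambda\pmod B$. All cuts occur at multiples of $\Lambda$, and each multiple belongs to exactly one partition. The support of a short cluster is thus split by at most one partition.

\emph{Coefficients.} Let $p$ be the least prime exceeding the number of elements of $\cZ$ supported in $[2B]$. Then $p=\tO(1)$. There is a $B$-periodic sequence $(\gamma_i)$ over $\F_p$ such that
\begin{equation}\label{eq:local}
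\sum_iz_i\gamma_i\neq0\quad\text{for every $z\in\cZ$ supported in an interval of length $B$.}
\end{equation}
Indeed, after translating by a multiple of $B$, we need only consider such $z$ with support in $[2B]$. For a uniformly random periodic sequence, each of these fewer than $p$ sums vanishes with probability $1/p$. Fix a sequence that satisfies~\eqref{eq:local}.

\emph{The map.} Let $m$ be the least even integer with $m>\tau$ and $p^{mJ}\geq n$, and let $N=p^m$. Then
\begin{equation}\label{eq:sizes}
J\log p=O(\Delta),\qquad \log N=O(\Delta),\qquad \log n\leq J\log N\leq\log n+O(\Delta).
\end{equation}
Give every block of every partition a uniform label in $\F_N$, independently of the other labels and of the $\xi_i$. Let $v_{j,i}$ be the label of the block that contains $i$ in the $j$-th partition. Define
\[
\Phi_j(z)=\sum_{i=1}^nz_i\gamma_iQ(v_{j,i}),\qquad
\Phi=(\Phi_0,\Phi_1,\ldots,\Phi_J),\qquad G=\mathbb{Z}_M\times U^J .
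\]

\emph{Failure probability.} Fix $z\in\cZ$ with $g(z)=g$. At least $J-\tau$ partitions split none of its clusters. In such a partition $j$, let $g'$ be the number of blocks that meet the support of $z$. Then $g'\leq\tau$, and $g'\geq g$ because no block meets two pieces. The restriction of $z$ to each of these blocks belongs to $\cZ$. By~\eqref{eq:local}, $\Phi_j(z)$ is therefore a sum of $g'$ terms as in Lemma~\ref{lem:quad}, and it vanishes with probability at most $p^{\tau^2}N^{-\ceil{g/2}}$. The components of $\Phi(z)$ are independent, so~\eqref{eq:sizes} gives
\[
\Pr[\Phi(z)=0]\leq\frac1M\big(p^{\tau^2}N^{-\ceil{g/2}}\big)^{J-\tau}\leq\frac{2^{O(\Delta)}}{M}\,n^{-\ceil{g/2}} .
\]

The events $\Phi(z)=0$ and $\Phi(z')=0$ share a variable only if $z$ and $z'$ are neighbors. By~\eqref{eq:neighbors}, the sum of their probabilities over the neighbors of any $z$ is at most
\[
\frac{2^{O(\Delta)}}{M}\sum_{g=1}^{\tau}n^{\floor{g/2}-1}\leq\frac{2^{O(\Delta)}}{M}\,n^{(\tau-3)/2}.
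\]
This is at most $1/4$ for a suitable $M=2^{O(\Delta)}n^{(\tau-3)/2}$, and the local lemma provides the desired $\Phi$. Finally, $|U|=N^{\tau/2}$, so
\[
\log|G|=\log M+\frac\tau2J\log N\leq\Big(\frac{\tau-3}2+\frac\tau2\Big)\log n+O(\Delta),
\]
as claimed.
\end{IEEEproof}

\begin{construction}\label{con:code}
Take $\Phi$ from Lemma~\ref{lem:hash} with $\tau=t$. Let
\[
\cC=\{x\in\Sigma_2^n: x\text{ is regular and }\Phi(x)=a\},
\]
where $a\in G$ is chosen to make this set as large as possible.
\end{construction}

\begin{theorem}\label{th:unique}
For fixed $t,\ell\geq2$ and large $n$, Construction~\ref{con:code} is a $t$-substitution $\ell$-read code. Its redundancy is at most
\[
\begin{cases}
(t-1)\log n+O(\log\log n), & t\text{ even},\\
(t-\frac32)\log n+O(\sqrt{\log n\log\log n}), & t\text{ odd}.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
Suppose that distinct $x,x'\in\cC$ satisfy $d_H(\R(x),\R(x'))\leq2t$. By Lemma~\ref{lem:clusters}, $x'-x$ consists of at most $t$ clusters, and they are short because $x$ is regular. Thus $x'-x\in\cZ$, which contradicts $\Phi(x)=\Phi(x')$. Almost all words are regular, so $|\cC|\geq(1-o(1))2^n/|G|$.
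\end{IEEEproof}

Together with Theorem~\ref{th:linear}, this shows that the best codes are larger than all linear ones by a factor of at least $n^{1-o(1)}$ for even $t$, and $n^{3/2-o(1)}$ for odd $t$.

\begin{remark}\label{rem:qary}
A much better upper bound would also give new classical codes. Fix $q\geq2$, and take $\Omega(n)$ disjoint $(q-1)$-segments. For some $n'=\Theta(n)$, all but a fraction $e^{-\Omega(n)}$ of the words lie in chains on at least $n'$ of them. Varying the first $n'$ such segments partitions these words into copies of $\Sigma_q^{n'}$. By~\eqref{eq:chain}, words of one copy that differ on at most $t$ segments have read vectors within distance $2t$. By averaging over the copies, a $(t,1)$-code of redundancy $r=O(\log n)$ yields a $q$-ary code of length $n'$, distance at least $t+1$ and size at least $q^{n'}2^{-r-1}$. For $t\geq5$ and large $q$, the best redundancy coefficient we know of for such codes is $t-2$ \cite{yekhanin}. Theorem~\ref{th:unique} is within $1$ of this value for even $t$, and within $1/2$ for odd $t$.
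\end{remark}

\section{Non-Uniform Weights}\label{sec:weights}

Now let $\R(x)=w(X)\,x$, where $w$ is a fixed real polynomial with at least two nonzero coefficients. After dropping zero weights at the ends of the window, we may assume that $w(0)\neq0$ and $\deg w=\ell-1\geq1$. Balls, codes and clusters are defined as before, and constants may now depend on $w$.

The proofs of Lemmas~\ref{lem:clusters} and~\ref{lem:hash} use only that the first and last weights are nonzero, so both lemmas remain valid. Let $d$ be the least cost of a cluster of any length. Then $2\leq d\leq\ell$.

\begin{theorem}\label{th:weights}
Fix $t\geq2$ and $w$ as above. For every $L\geq1$,
\[
\floor{t/d}\log n-\log L-O(1)\leq r_L(n)\leq\Big(\floor{t/d}+\frac tL\Big)\log n+O(\log\log n).
\]
Moreover, $r_1(n)$ obeys the upper bound of Lemma~\ref{lem:hash} with $\tau=\max\{2,\floor{2t/d}\}$. In particular, $r_1(n)\leq(t-1+o(1))\log n$.
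\end{theorem}
\begin{IEEEproof}
Take $\Omega(n)$ translates of one cluster of cost $d$, with disjoint spans. For a random word they are admissible independently, each with constant probability. So all but a fraction $e^{-\Omega(n)}$ of the words admit $\Omega(n)$ of them. Adding $\floor{t/d}$ of them at a time shows that each such word lies in the balls around $\Omega(n^{\floor{t/d}})$ read vectors. There are $2^n$ read vectors, and each ball contains at most $L$ codewords. This gives the lower bound.

The decomposition that led to~\eqref{eq:budget} needs only a regular word $x$ in the ball. It leaves $\tO(1)$ choices for $x^*$, and now at most $\floor{t/d}$ far clusters, with $\tO(n)$ choices each. Every ball thus contains $\tO(n^{\floor{t/d}})$ regular words. A reading takes at most $2^\ell$ values, so again only $O(n^t)$ balls through a given word matter. The proof of the third part of Theorem~\ref{th:list}, applied to the regular words, gives the upper bound on $r_L(n)$.

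Finally, two words whose read vectors are within distance $2t$ differ by at most $\floor{2t/d}\leq\tau$ clusters. The proof of Theorem~\ref{th:unique} therefore applies with this $\tau$, and $\tau\leq t$.
\end{IEEEproof}

\section{Conclusion}

For fixed $t,\ell\geq2$, linear codes need $t\log n-O(1)$ redundant bits to correct $t$ substitutions in a binary $\ell$-read vector, while nonlinear codes achieve a strictly smaller coefficient. With a slightly superlogarithmic list size the optimal coefficient is $\floor{t/2}$, and Theorem~\ref{th:list} gives the optimal redundancy up to $o(1)$. For unique decoding, our bounds agree to leading order only at $t=2$. By Remark~\ref{rem:qary}, attaining $\floor{t/2}$ for all $t$ would require codes that match the coefficient of the Hamming bound at every fixed distance and over every fixed alphabet. It would also be useful to find efficient encoders with the redundancy of Theorem~\ref{th:unique}.

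\end{document}
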